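# Consistency of Decoupled Meta-Reinforcement Learning from One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

DREAM (Liu et al., 2021) trains a meta-reinforcement learning agent with separate objectives for exploring and for exploiting. Its main theorem says that, in ergodic MDPs, the optimizers of these objectives earn exactly the full-information return after finitely many exploration steps. As printed, this is false: we give a two-state counterexample. We then give a short proof of the conclusion in every instance where it holds. The proof uses $\log x\ge 1-1/x$ to bound DREAM's lost return by its training loss, and compares the optimizer with any convenient explorer. For finite deterministic ergodic MDPs, this gives exact optimality after $|\mathcal S|^2|\mathcal A|$ steps. For a finite family of finite stochastic ergodic MDPs, it gives a gap that decays exponentially, and faster than exponential decay is impossible in general.

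## 1. Introduction

An agent placed in a new environment often has to investigate before it can act well. A delivery robot in an unfamiliar building, for example, may try both elevators before choosing one. If one elevator always works and the other never does, a single trial settles the choice. If both fail at random, at different rates, further trials make the robot more confident but never certain.

DREAM (Liu et al., 2021) learns such behavior in two stages. It first compresses each training problem into an encoding that suffices for acting optimally, and then learns to explore so as to predict that encoding. The main guarantee, their Proposition 1, is that the two stages together lose no return once the exploration episode is long enough.

The unreliable elevators show why this cannot always hold (Section 4.1). **We therefore do not prove the proposition as printed.** We prove its exact conclusion under a condition that is also necessary, and its limiting form for all finite families of finite ergodic MDPs.

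Our main contribution is the short argument in Section 4.2. The encoder only outputs encodings that lead to optimal play, so a decoder that puts mass elsewhere pays for that mass in log loss. The optimizer has no more loss than any competitor, so we never need to determine how it explores or decodes. Section 5 shows that this argument misses no case of exact consistency, and supplies the competitors.

## 2. Related Work

The only earlier argument for the proposition that we know is that of Liu et al. (2021, Appendix C.1). It introduces the true posterior of the encoding, rewrites a conditional entropy as a cross-entropy, and identifies the optimal explorer and decoder in turn. It asserts that visiting every transition often enough makes the posterior equal to the encoder. This step fails for stochastic MDPs. Our proof keeps their idea that log loss is smallest when the decoder matches the encoder. It dispenses with the posterior and the separate optimizations, and it also applies when no exact match exists.

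Our tools come from two lines of work. The first relates *information to risk*. Xu & Raginsky (2020) bound Bayesian excess risk by conditional mutual information. Hafez-Kolahi et al. (2021) give the closest analogue of our bound, a square-root bound involving a rate-distortion optimal encoder, and they also obtain a linear bound in a realizable setting. Our converse adapts the data-processing argument behind their lower bounds and those of Nokleby & Beirami (2021). DREAM's encoder is a zero-distortion learning target in the sense of Russo & Van Roy (2018) and Arumugam & Van Roy (2021).

The second concerns *identifying an environment*. Raskin & Sankur (2014) show that, with several possible MDPs, success probabilities can approach one without attaining it. Our counterexample is an ergodic instance of that phenomenon. Walking to an untried action is a standard exploration device (e.g., Kearns & Singh, 2002). Bounding residual entropy by the overlap of likelihoods is classical (see Hellman & Raviv, 1970), and Duan et al. (2021) use this overlap, the Bhattacharyya coefficient, to distinguish MDPs. We claim no novelty for these techniques, and we prove the identification bounds that we need.

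## 3. Preliminaries

**Problems.** A problem $\mu\in\mathcal M$ is drawn from a prior $p$. It specifies an MDP in which action $a$ in state $s$ yields a reward and next state with law $K_\mu(r,s'\mid s,a)$. All problems share the states $\mathcal S$, the actions $\mathcal A$ and the initial distribution. The only consequence of *ergodicity* that we use is that every state can be reached from every other with positive probability.

A history-dependent policy $\pi$ explores for $T$ steps without seeing $\mu$, producing $\tau=(s_0,a_0,r_0,\dots,s_T)$. The agent is then scored on exploitation. Let $V^*(\mu)$ be the best expected exploitation return when $\mu$ is known. Returns are bounded, and we fix $\Delta>0$ such that no policy falls more than $\Delta$ below $V^*(\mu)$.

**The DREAM objective.** An encoder draws $z\sim F_\mu$. An exploitation policy conditioned on $z$ earns expected return $V(z;\mu)$. The two are chosen to

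$$
\text{minimize } I(z;\mu)\quad\text{subject to}\quad \mathbb E_{z\sim F_\mu}V(z;\mu)=V^*(\mu)\ \text{ for all }\mu. \tag{1}
$$

From now on, $F$ and $V$ refer to a solution. An exploration policy $\pi$ and a decoder $q$, which maps $\tau$ to a distribution $q_\tau$ on encodings, are chosen to maximize

$$
\mathbb E\left[\log\frac{q_\tau(z)}{p(z)}\right]. \tag{2}
$$

Here $p(z)$ is the marginal of $z$, and $z$ and $\tau$ are independent given $\mu$. This is the variational bound $H(z)+\mathbb E\log q_\tau(z)$ on $I(\tau;z)$ (Barber & Agakov, 2003). For a maximizer $(\pi^\star,q^\star)$, define

$$
\operatorname{gap}(T)=\mathbb E_{\mu,\ \tau\sim\pi^\star,\ z\sim q^\star_\tau}\big[V^*(\mu)-V(z;\mu)\big].
$$

Like Liu et al., we take the optimizers to exist. We also take $I(z;\mu)$ to be finite, which is automatic for a finite set of one-hot problem IDs. Logarithms are natural, spaces are standard Borel, and ratios of distributions are ratios of densities.

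**The consistency claim.** In this notation, Proposition 1 of Liu et al. says: *if every problem is ergodic and the function classes are well-specified, then $\operatorname{gap}(T)=0$ for all sufficiently large $T$.*

Their introduction and proof treat "well-specified" as "sufficiently expressive." We accordingly take it to mean that the optimizers remain optimal among all encoders, decoders and policies. Section 4.2 also covers a stronger reading.

## 4. Bounding Lost Return by Training Loss

We first show why the claim needs correcting (Section 4.1), and then give the short proof (Section 4.2).

### 4.1. The Obstacle to Exact Consistency

Let $\mathcal S=\mathcal A=\mathcal M=\{0,1\}$, with a uniform prior and initial state $0$. From either state, the next state is $1$ with probability $2/3$ if $a=\mu$, and with probability $1/3$ otherwise. The reward equals the next state, and exploitation lasts any fixed positive number of steps. All transition probabilities are at least $1/3$, so both problems are ergodic under every policy.

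**Proposition 1.** *In this family, every agent that explores for $T$ steps has expected return at most $\mathbb E V^*(\mu)-2^{-T}/6$.*

The reason is that no trajectory rules out either problem (proof in Appendix A.1). More expressive function classes cannot help.

### 4.2. The Short Proof

Define the loss of an exploration policy and a decoder by

$$
L(\pi,q)=\mathbb E_{\mu,\ \tau\sim\pi}\,\mathrm{KL}(F_\mu\,\|\,q_\tau).
$$

Since $\log(q_\tau/p)=\log(F_\mu/p)-\log(F_\mu/q_\tau)$, objective (2) equals $I(z;\mu)-L(\pi,q)$. So DREAM minimizes $L$.

Let $G_\mu=\{z:V(z;\mu)=V^*(\mu)\}$ be the set of good encodings. Since $V\le V^*$, the constraint in (1) gives $F_\mu(G_\mu)=1$. By $\log x\ge1-1/x$,

$$
\mathrm{KL}(F_\mu\,\|\,q_\tau)\ \ge\ \mathbb E_{z\sim F_\mu}\left[1-\frac{q_\tau(z)}{F_\mu(z)}\right]\ \ge\ 1-q_\tau(G_\mu).
$$

A good encoding loses nothing, and any other loses at most $\Delta$. Hence, for every competitor $(\pi,q)$,

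$$
\boxed{\ \operatorname{gap}(T)\ \le\ \Delta\,L(\pi^\star,q^\star)\ \le\ \Delta\,L(\pi,q).\ } \tag{3}
$$

Call the encoder *recoverable in $T$ steps* if some pair $(\pi,q)$ has $q_\tau=F_\mu$ almost surely. Such a pair has zero loss, so (3) gives $\operatorname{gap}(T)=0$. ∎

The bound (3) uses only the constraint in (1) and optimality in (2). It also holds for restricted function classes, provided that the competitor belongs to them. In particular, if "well-specified" is read as *assuming* that the classes contain a zero-loss pair for large $T$, then (3) proves the printed claim in full. Ergodicity plays no role under that reading.

## 5. Analysis of DREAM

### 5.1. When Consistency Holds

Recoverability might appear stronger than necessary, since a decoder could output good encodings without matching $F_\mu$. The minimization in (1) rules this out for DREAM's decoder.

**Proposition 2.** *With well-specified classes, $\operatorname{gap}(T)=0$ if and only if the encoder is recoverable in $T$ steps.*

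Thus Section 4.2 proves the claimed equality for every family of problems, and every exploration length, for which it is true (proof in Appendix A.2). No ergodicity or finiteness of the spaces is needed.

The next result states what ergodicity provides, with no recoverability assumption.

**Proposition 3.** *Let $\mathcal S$ and $\mathcal A$ be finite, every problem ergodic, and the classes well-specified.*

*(a) If transitions and rewards are deterministic, then $\operatorname{gap}(T)=0$ for all $T\ge|\mathcal S|^2|\mathcal A|$.*

*(b) If $\mathcal M$ is finite, there is a $\kappa\in(0,1)$, depending only on the MDPs, such that for all $T$,*

$$
\operatorname{gap}(T)\le\Delta\,(|\mathcal M|-1)\,\kappa^{\lfloor T/|\mathcal S|\rfloor}.
$$

Each part substitutes one competitor into (3) (proof in Appendix A.3). The first tries every state-action pair, and the second acts uniformly at random. By Proposition 1, the exponential bound in (b) cannot in general be replaced by zero or by a faster than exponential rate.

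### 5.2. An Example Where the Bottleneck Costs Return

In Section 4.1 every agent falls short. One might therefore hope for a different repair: DREAM is exact whenever *some* agent is. This fails too.

Take the family of Section 4.1 with a single exploitation step, and add $2$ to every reward in problem $1$. Add a problem $2$ in which both actions lead to a uniformly random next state, with reward equal to that state. Give the three problems equal prior probability.

**Proposition 4.** *In this ergodic family, some agent attains $\mathbb E V^*(\mu)$ after one exploration step. With well-specified classes, DREAM has $\operatorname{gap}(T)>0$ for every $T$.*

Intuitively, action $0$ is optimal in both problems $0$ and $2$, so an agent need not tell them apart. The encoder, however, saves information by randomizing the action in problem $2$. The decoder then sometimes carries this behavior into problem $0$ (proof in Appendix A.4).

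## 6. Conclusion

DREAM's lost return is at most a constant times its training loss, so any explorer and decoder with small loss certify its optimizers. This proves exact consistency precisely when the encoder can be recovered from a finite trajectory, as it can in finite deterministic ergodic MDPs. With random transitions the published finite-time equality can fail. For finite families of finite ergodic MDPs, exponential convergence replaces it.

## A. Proofs

### A.1. The Counterexample

**Proposition 1 (restated).** *In the family of Section 4.1, every agent loses at least $2^{-T}/6$ in expectation.*

*Proof.* Let $a$ be the first exploitation action, and let $P_\mu$ be the law of $(\tau,a)$ in problem $\mu$. Given the history, the agent's action probabilities are the same in both problems. Each of the $T$ transition probabilities differs by a factor of at most $2$. Hence $P_1\ge2^{-T}P_0$, and

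$$
\Pr(a\ne\mu)=\tfrac12P_0(a=1)+\tfrac12P_1(a=0)\ge 2^{-T-1}.
$$

An agent that knows $\mu$ earns $2/3$ per step in expectation, and no action earns more. A wrong first action loses $1/3$. ∎

### A.2. The Exact Condition

We use the data-processing inequality: if $X\to Y\to Z$ is a Markov chain, then $I(X;Z)\le I(Y;Z)$ (Cover & Thomas, 2006, Section 2.8).

**Proposition 2 (restated).** *With well-specified classes, $\operatorname{gap}(T)=0$ if and only if the encoder is recoverable in $T$ steps.*

*Proof.* Section 4.2 proves sufficiency. Conversely, suppose that $\operatorname{gap}(T)=0$, and let $\tau\sim\pi^\star$. Objective (2) equals

$$
I(z;\tau)-\mathbb E\,\mathrm{KL}\big(p(\cdot\mid\tau)\,\|\,q_\tau\big).
$$

So $q^\star_\tau$ is the posterior of $z$, and the optimal value is $I(z;\tau)$.

Draw $z'\sim q^\star_\tau$ with fresh randomness. Then $\mu\to\tau\to z'$ is a Markov chain, and $(z',\tau)$ has the same law as $(z,\tau)$. Since the gap is zero, the law of $z'$ given $\mu$ is an encoder that satisfies the constraint in (1), with the same exploitation policy. (On any exceptional set of problems of prior probability zero, keep $F_\mu$.) Minimality of $F$ and data processing now give

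$$
I(z;\mu)\le I(z';\mu)\le I(z';\tau)=I(z;\tau)=I(z;\mu)-L(\pi^\star,q^\star).
$$

Thus $L(\pi^\star,q^\star)=0$, which means that $q^\star_\tau=F_\mu$ almost surely. ∎

### A.3. Ergodic Problems

**Proposition 3 (restated).** *For finite ergodic MDPs and well-specified classes: (a) in the deterministic case, the gap vanishes for $T\ge|\mathcal S|^2|\mathcal A|$; (b) for finite $\mathcal M$, it is at most $\Delta(|\mathcal M|-1)\kappa^{\lfloor T/|\mathcal S|\rfloor}$, where $\kappa\in(0,1)$ depends only on the MDPs.*

*Proof.* Write $n=|\mathcal S|$. We may merge IDs that name the same MDP, averaging their encoders under the prior. This preserves the constraint in (1), objective (2) and the gap, so (3) still applies.

(a) Repeatedly walk along already tried transitions to a nearest state with an untried action, and try that action. While such a state exists, ergodicity gives a path to one of length at most $n-1$. Up to the first such state, the path uses only tried transitions, so the agent can plan it.

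There are $n|\mathcal A|$ rounds of at most $n$ steps, after which the agent acts arbitrarily. The trajectory then lists the whole MDP and so determines $\mu$. Take $q_\tau=F_\mu$ in (3).

(b) Let $\pi$ act uniformly at random. Let $P_\mu$ be the law of its trajectory, and put $w_\mu(\tau)=p(\mu)P_\mu(\tau)$. If rewards are not discrete, use densities and read sums over $\tau$ as integrals. Take the decoder

$$
q_\tau=\frac{\sum_\nu w_\nu(\tau)F_\nu}{\sum_\nu w_\nu(\tau)}.
$$

When $w_\mu(\tau)>0$, keeping only the term $\nu=\mu$ in the numerator gives

$$
\mathrm{KL}(F_\mu\,\|\,q_\tau)\le\log\Big(1+\sum_{\nu\ne\mu}\frac{w_\nu(\tau)}{w_\mu(\tau)}\Big)\le\sum_{\nu\ne\mu}\sqrt{\frac{w_\nu(\tau)}{w_\mu(\tau)}}.
$$

The second step uses $\log(1+x)\le\sqrt x$ and subadditivity of the square root. Multiplying by $w_\mu(\tau)$ and summing over $\mu$ and $\tau$,

$$
L(\pi,q)\le\sum_\mu\sum_{\nu\ne\mu}\sqrt{p(\mu)p(\nu)}\ \sum_\tau\sqrt{P_\mu(\tau)P_\nu(\tau)}. \tag{4}
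$$

For $\mu\ne\nu$, let $b_t(s)$ be the last sum computed for $t$-step trajectories from state $s$. By Cauchy–Schwarz, $b_t(s)\le1$, with equality only if the two trajectory laws agree.

From any starting state, $\pi$ plays each state-action pair with positive probability within $n$ steps. The $n$-step law therefore determines $K_\mu$. Since $K_\mu\ne K_\nu$, we get $b_n(s)<1$. Choose $\kappa\in(0,1)$ at least as large as all of these finitely many numbers, over $s$ and $\mu\ne\nu$.

By the Markov property, summing over the last $n$ steps first gives $b_{t+n}(s)\le\kappa\,b_t(s)$. Hence $b_T(s)\le\kappa^{\lfloor T/n\rfloor}$. Averaging over the common initial distribution bounds the last sum in (4) by the same quantity. Finally,

$$
\sum_\mu\sum_{\nu\ne\mu}\sqrt{p(\mu)p(\nu)}\le\sum_\mu\sum_{\nu\ne\mu}\frac{p(\mu)+p(\nu)}2=|\mathcal M|-1.
$$

Substituting into (4) and then (3) proves the bound. ∎

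### A.4. The Cost of the Bottleneck

**Proposition 4 (restated).** *In the family of Section 5.2, some agent is exact after one step, while DREAM has a positive gap for every $T$.*

*Proof.* The first reward reveals whether $\mu=1$. Playing action $1$ in that case, and action $0$ otherwise, is optimal in all three problems.

Suppose that DREAM has zero gap. By Proposition 2, its encoder is recoverable. Under any policy, problems $0$ and $2$ have the same finite set of possible trajectories, so $F_0=F_2$. The sets $G_0$ and $G_1$ are disjoint, because those problems have different unique optimal actions. Hence $z$ determines whether $\mu=1$, and

$$
I(z;\mu)\ge H(\mathbf 1[\mu=1])=\log3-\tfrac23\log2.
$$

Now consider the encoder whose output is the action to play: $0$ in problem $0$, $1$ in problem $1$, and a fair coin in problem $2$. It satisfies the constraint in (1) and has mutual information $\tfrac23\log2$. This is smaller, since $16<27$, which contradicts minimality. ∎

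DREAM's optimizers do exist in both examples. Replacing $z$ by the first action it produces, and playing that action throughout, preserves the constraint and cannot increase $I(z;\mu)$. So (1) reduces to minimizing a continuous function over a compact set of binary encoders. With the posterior as decoder, (2) is then a continuous function on the compact set of $T$-step policies.
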